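# A Square-Root Barrier for Sparse Semidefinite Relaxations of the Wahba Problem with Random Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

QUASAR, the semidefinite relaxation of Yang and Carlone for truncated least squares (TLS) rotation search, is empirically tight with 95% outliers. We ask how far this robustness can be pushed, by QUASAR or by its natural strengthenings, when $m$ outliers are uniformly random pairs of unit vectors and the inlier threshold $\beta$ is small.

Our first contribution is a lower bound. For $\beta^{-1}\ll m\ll\beta^{-3}$, with high probability QUASAR is not tight unless there are $\Omega(\sqrt{m\beta})$ inliers. In contrast, TLS itself needs only $O(1/\varepsilon)$ well-spread, low-noise inliers when $m\le\beta^{-2+\varepsilon}$.

The second contribution extends the bound to relaxations that have any fixed degree in the quaternion, enforce every valid constraint on at most $t$ measurements, and use a data-independent monomial basis coupling at most $n$ pairs of measurements. For $\beta^{-1}\le m\le\beta^{-2}$, all of them need
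$$\Omega\big(\min\{\sqrt{m\beta},\ (m\beta/t)^{2/3},\ m^2/n\}\big)-O(\log(1/\beta))$$
inliers.

The third contribution shows that each of the three terms is attained up to a logarithmic factor. This holds when $\beta^{-1}\le m\ll\beta^{-2}$ and the inliers are well spread, with noise below a small constant times $\beta$.

## 1. Introduction

The *Wahba problem* asks for the rotation that aligns $N$ pairs of vectors $a_i,b_i\in\mathbb R^3$. Pairs produced by feature matching are often wrong, which motivates the *truncated least squares* (TLS) formulation
$$\min_{R\in SO(3)}\ \sum_{i=1}^N\min\Big(\frac{r_i(R)^2}{\beta^2},\,1\Big),\qquad r_i(R)=|b_i-Ra_i|. \tag{1}$$
Here $\beta$ is the largest residual accepted for an inlier.

Yang and Carlone [1] rewrite (1) with a unit quaternion and one binary variable per measurement. They relax it to a semidefinite program (SDP), which they tighten with redundant constraints on pairs of measurements. They prove that the result, QUASAR, is tight without noise and outliers. They also observe that it stays tight when 95% of the pairs are random unit vectors.

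This leaves two questions. How many inliers does QUASAR need against $m$ random outliers? And how much can be gained by continuing in the same direction, with more redundant constraints or a larger moment matrix?

**Contribution.** Our first contribution (Section 4) shows that QUASAR needs $\Omega(\sqrt{m\beta})$ inliers when $\beta^{-1}\ll m\ll\beta^{-3}$, even if these inliers are noiseless. The relaxation is therefore polynomially weaker than the estimator it relaxes. For example, take $m=\beta^{-3/2}$ and let $\beta\to0$. TLS is accurate with 80 well-spread, low-noise inliers, while QUASAR needs order $m^{1/6}$ inliers to be tight.

The second contribution, also in Section 4, treats three strengthenings at once:

- raising the degree in the quaternion to $K$;
- adding all valid constraints on at most $t$ measurements;
- adding products of binary variables to the monomial basis, chosen independently of the data and coupling at most $n$ pairs.

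For $m\ge1/\beta$, the relaxation still behaves as if the outliers contained a consensus of size $\Omega(K^{-9}\Phi)$, where
$$\Phi=\min\Big\{\sqrt{m\beta},\ \Big(\frac{m\beta}{t}\Big)^{2/3},\ \frac{m^2}{n}\Big\}. \tag{2}$$
For fixed $K$, the square-root barrier thus stands until a constraint involves more than $(m\beta)^{1/4}$ measurements, or the basis has more than $m^{3/2}\beta^{-1/2}$ elements.

The third contribution (Section 5) proves that $O((1+\Phi)\log(1/\beta))$ inliers suffice for a suitable relaxation with parameters $t$ and $n$. This requires $\beta^{-1}\le m\ll\beta^{-2}$ and well-spread inliers with noise at most $\beta/500$. In that regime, (2) describes the best relaxation in the family up to logarithmic terms.

## 2. Related Work

### 2.1 Relaxations of the Wahba problem

**Tightness.** The closest work is by Peng, Fazlyab and Vidal [2], who analyze the *naive* relaxation, which has no redundant constraints. With noiseless inliers, they prove tightness when every outlier satisfies $\big||a_i|-|b_i|\big|>\beta$. They also prove failure for certain clustered outliers. The first condition never holds for unit vectors, and the second result does not cover the redundant constraints.

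Carlone [3] bounds the estimation error of moment relaxations of TLS at outlier rates below one half, and turns to list decoding above that rate. Tightness at high outlier rates is studied empirically in [1, 4, 5]. We know of no published lower bound on the number of inliers that QUASAR needs against random outliers.

**Other exact methods.** Robust fitting in fixed dimension admits polynomial-time enumeration algorithms [6]. Our lower bounds concern relaxations and make no claim of computational hardness.

### 2.2 Semidefinite programs on random inputs

**Planted cliques.** The square root is reminiscent of the Lovász number of a random graph [7]. Our feasible point follows the idea, used by Feige and Krauthgamer [8], of giving equal weight to consistent sets of equal size. Two obstacles are specific to rotation search. The compatibility graph has a four-dimensional latent geometry, so its edges are strongly dependent. The moments are also matrices, which must agree with that geometry. Wu, Khoo and Wang [9] draw on planted clique ideas to design registration algorithms in high dimension.

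**Tools.** Using Grothendieck's inequality to avoid logarithmic losses on sparse random matrices goes back to [10, 11]. Bounding cut norms of sampled matrices by decoupling and symmetrization goes back to [12]. Our upper bound for QUASAR uses the decoupling approach to kernel matrices of [13, 14], and a relaxed form of the pairwise invariants exploited in [4].

## 3. Problem Formulation: Robust Wahba with Random Outliers

Throughout, $C$ and $\gamma$ denote positive absolute constants that may change from line to line. We assume that $\beta$ is below a small absolute constant, and we write $\ell=\log(1/\beta)$.

### 3.1 Generative model

The measurements split into a set $\mathcal I$ of $k$ inliers and a set $\mathcal O$ of $m$ outliers. For $j\in\mathcal O$, all the vectors $a_j,b_j$ are independent and uniform on the unit sphere, as in the synthetic experiments of [1]. For a fixed $R$, the squared residual $r_j(R)^2$ is then uniform on $[0,4]$.

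The lower bounds assume nothing about the inliers. For the positive results, we call the inliers *regular* if they are independent of the outliers and, for some rotation $R^\circ$,
$$|a_i|=1,\qquad |b_i-R^\circ a_i|\le\frac{\beta}{500}\quad(i\in\mathcal I),\qquad \sum_{i\in\mathcal I}a_ia_i^{\mathsf T}\succeq\frac k4 I_3. \tag{3}$$

It is convenient to maximize the *score*, defined as $N$ minus the cost in (1). Representing rotations by unit quaternions $q\in S^3$, the optimal score is
$$s^\star=\max_{q\in S^3,\ w\in\{0,1\}^N}\ \sum_{i=1}^N w_i\Big(1-\frac{r_i(q)^2}{\beta^2}\Big),\qquad r_i(q)=|b_iq-qa_i|. \tag{4}$$
Vectors are identified with pure quaternions. We call $(q,w)$ *admissible* if $r_i(q)\le\beta$ whenever $w_i=1$. Every maximizer of (4) is admissible.

### 3.2 QUASAR and its strengthenings

Let $\mathcal F_K$ be the space of forms of degree $2K$ in $q$, viewed as functions on $S^3$. It contains $1$ and each $r_i^2$. Let $[q]$ be the vector of the $D=\binom{K+3}{3}$ monomials of degree $K$.

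A point $(q,w)$ defines linear functionals $y_S(F)=F(q)\prod_{i\in S}w_i$ on $\mathcal F_K$, one for each $S\subseteq[N]$. We abbreviate $y_{\{i\}}$ and $y_{\{i,j\}}$ to $y_i$ and $y_{ij}$.

A *basis* is a family $\mathcal B$ of subsets of $[N]$ that is closed under taking subsets and contains all singletons. A pair $\{i,j\}\in\mathcal B$ is called *coupled*. The basis with no coupled pair is denoted by $\mathcal B_0$.

**Problem 1 (Relaxation $\mathsf R(K,\mathcal B,t)$).** Maximize $\sum_i y_i(1-r_i^2/\beta^2)$ over linear functionals $(y_S)$ on $\mathcal F_K$, subject to the following constraints.

1. $y_\emptyset(1)=1$.
2. The *moment matrix*, with blocks $y_{S\cup S'}([q][q]^{\mathsf T})$ for $S,S'\in\mathcal B$, is positive semidefinite.
3. For every $U\subseteq[N]$ with $|U|\le t$, the family $(y_S)_{S\subseteq U}$ is a convex combination of families defined by admissible points.

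The optimal value $\hat s$ is at least $s^\star$. The relaxation is *tight* if $\hat s=s^\star$.

**Remark 2 (What the family contains).** QUASAR is $\mathsf R(1,\mathcal B_0,0)$. In the notation of [1], substitute $\theta_i=2w_i-1$ and $\beta=\sigma\bar c$. The redundant constraints of [1] then say exactly that all blocks are symmetric.

Moment matrices built on the monomials $1,R,\theta_i,\theta_iR$, as in [5], are linear images of ours with $K=2$.

Constraint 3 implies every convex constraint on the moments of at most $t$ measurements that holds at all admissible points. Such constraints may depend on the data. An example is $w_iw_j=0$ for two incompatible measurements.

## 4. Amplified Solutions and the Lower Bound

We construct a feasible point that uses only outliers. Draw $q$ uniformly, and accept the outliers with $r_i(q)\le\beta/2$. This actual distribution has expected score of order $m\beta^2$. We *amplify* it: moments of single measurements are multiplied by a factor $\rho$, moments of pairs by $\rho^2$, and higher moments are set to zero.

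After normalization, amplification shrinks the diagonal of a Gram matrix and leaves the other entries unchanged. The following lemma says how much shrinking a random Gram matrix can bear.

**Lemma 3 (Shrinking the Diagonal).** *Let $\psi_i=(\psi_{i1},\dots,\psi_{iD})$, for $i\le m$, be i.i.d. tuples of vectors in the unit ball of a separable Hilbert space. Set $h_{ij}=(\langle\psi_{ia},\psi_{jb}\rangle)_{a,b}$. Let $H$ have off-diagonal blocks $h_{ij}$ and zero diagonal blocks. Suppose that*
$$\mathbb E\|h_{12}\|_F^2\le\sigma^2,\qquad \mathbb E\big[\|h_{12}\|_F\mid\psi_1\big]\le\sigma_1.$$
*Then, with probability at least $1-4/m-4\sigma_1^2/\sigma^2$, there are $d_i\ge0$ such that*
$$H+\mathrm{diag}(d_iI_D)\succeq0,\qquad \frac1m\sum_i d_i\le42D\sqrt m\,\sigma .$$

The bound has the order one would expect for independent centered entries, even though $H$ may have much larger positive eigenvalues.

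In our application $\sigma\asymp\beta^{3/2}$ for fixed $K$. We can therefore take $\rho\asymp(m\beta^3)^{-1/2}$, which gives a score of order $\rho m\beta^2\asymp\sqrt{m\beta}$. The local constraints and the coupled pairs each impose one further limit on $\rho$.

**Theorem 4 (Lower Bound).** *Let $m\ge1/\beta$, $K\ge1$ and $1\le t\le m$. Let $\mathcal B$ be chosen independently of the outliers, with at most $n$ coupled pairs. With probability at least $1-C\beta$, for every choice of the inliers, the value of $\mathsf R(K,\mathcal B,t)$ satisfies*
$$\hat s\ge\gamma K^{-9}\,\Phi,$$
*where $\Phi$ is given by (2) and $m^2/0=\infty$.*

The theorem also applies to every weaker relaxation, including QUASAR. Since few outliers agree with any single rotation, it rules out tightness when there are few inliers.

**Corollary 5 (Separation from TLS).** *In the setting of Theorem 4, the following hold.*

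1. *Suppose $m\le\beta^{-2}$ and $k\le\gamma K^{-9}\Phi-C\ell$. Then, with probability at least $1-C\beta$, the relaxation is not tight.*
2. *Suppose $t\le(m\beta)^{1/4}$ and $n\le m^{3/2}\beta^{-1/2}$, which covers QUASAR. There is a constant $C_K$, depending only on $K$, such that if*
$$C_K\beta^{-1}\le m\le\beta^{-3}/C_K\qquad\text{and}\qquad k\le\sqrt{m\beta}/C_K,$$
*then, with probability at least $1-C_K\beta$, the relaxation is not tight.*
3. *Suppose $m\le\beta^{-2+\varepsilon}$ with $\varepsilon>0$, and there are $k\ge40/\varepsilon$ regular inliers. Then, with probability at least $1-C\beta$, every minimizer $R$ of (1) satisfies $\|R-R^\circ\|_F\le3\beta$.*

All proofs are given in the Supplementary Material.

## 5. Matching Tightness Guarantees

In this section $K=1$. Consider the part of the moment matrix indexed by $\emptyset$ (written as index $0$) and the singletons. Factor its blocks as $u_iu_j^{\mathsf T}$, where each $u_i$ is a matrix with four rows. Then
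$$\|u_0\|=1,\qquad u_iu_j^{\mathsf T}\ \text{is symmetric},\qquad u_iu_0^{\mathsf T}=u_iu_i^{\mathsf T}. \tag{5}$$
Norms and inner products of these factors are Frobenius, and quaternion products act column by column. For outliers we define
$$e_j=b_ju_j-u_ja_j,\qquad E_j=\|u_j\|^2+\|e_j\|^2/\beta^2,\qquad E=\sum_{j\in\mathcal O}E_j .$$

Tightness follows once the outlier factors are prevented from aligning with one another.

**Proposition 6 (Sufficient Condition for Tightness).** *Let the inliers satisfy (3), and let $\hat R$ be their least squares rotation. Suppose that, for some $\kappa$:*

1. *$r_j(\hat R)\ge16\beta$ for all $j\in\mathcal O$, and $\sum_{j\in\mathcal O}\beta^2/r_j(\hat R)^2\le\kappa$;*
2. *every feasible point satisfies $\|\sum_{j\in\mathcal O}x_ju_j\|^2\le\kappa E$ for all $x\in[-1,1]^{\mathcal O}$.*

*If $k\ge1024\kappa$, then the relaxation is tight. Moreover, at every optimum, $(u_iu_j^{\mathsf T})$ is the rank-one matrix defined by $\hat R$ and the true inlier set.*

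We verify the second condition in three ways, one for each term of (2).

**Theorem 7 (All Three Terms Are Attained).** *Let $\beta^{-1}\le m\le\beta^{-2}$, and let the inliers be regular. In each of the following cases, the conclusion of Proposition 6 holds with probability at least $1-Cm\beta^2$.*

1. *The relaxation is QUASAR, and $k\ge C(\sqrt{m\beta\ell}+\ell)$.*
2. *The relaxation is $\mathsf R(1,\mathcal B_0,t)$ with $t\ge1$, and $k\ge C\ell\,(1+(m\beta/t)^{2/3})$.*
3. *The relaxation is $\mathsf R(1,\mathcal B,0)$, and $C\ell\,(1+m^2/n)\le k\le m$. Here $\mathcal B$ is a suitable basis that depends only on $N$ and $n\ge1$, and has at most $n$ coupled pairs.*

The theorem is informative when $m\beta^2$ is small. This is exactly the regime in which no outlier is likely to pass the inlier test at the true rotation. The relaxations in cases 2 and 3 may be exponentially large. Their role is to show that the dependence on $t$ and $n$ in Theorem 4 is correct.

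**Remark 8 (Reported experiments).** In the most contaminated low-noise synthetic test of [1], $\beta\approx0.046$, $m=96$ and $k=4$. Thus $\sqrt{m\beta}\approx2.1$, and QUASAR is reported to be tight. In the only setting where it is reported not to be tight, $\beta\approx0.46$, $m=36$ and $k=4$, so $\sqrt{m\beta}\approx4.1$. This is only an illustration, since our constants do not cover such small instances.

## 6. Conclusions

Against $m$ uniformly random outliers with $\beta^{-1}\ll m\ll\beta^{-3}$, QUASAR needs $\Omega(\sqrt{m\beta})$ inliers to be tight. When also $m\ll\beta^{-2}$ and the inliers are regular, (2) determines, up to logarithmic terms, what can be gained from local redundant constraints and data-independent monomial bases.

The logarithmic gaps remain open. We prove no matching upper bound for $m\gtrsim\beta^{-2}$ or for inlier noise close to $\beta$. Theorem 4 gives no obstruction for the dense hierarchy, where $n\asymp m^2$. Finally, our lower bounds concern certification, and a relaxation that is not tight may still round to an accurate rotation.

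---

# Supplementary Material

## A. Proof of Lemma 3

For a symmetric matrix $H$ with zero diagonal, let
$$\Gamma(H)=\max\{-\langle H,Y\rangle:\ Y\succeq0,\ \mathrm{diag}\,Y=\mathbf 1\}.$$
By SDP duality, $\Gamma(H)$ is the least trace of a diagonal matrix whose addition makes $H$ positive semidefinite. That diagonal matrix has nonnegative entries, and we take $d_i$ to be its largest entry in block $i$. It therefore suffices to prove $\Gamma(H)\le42Dm^{3/2}\sigma$.

The function $\Gamma$ is subadditive. Grothendieck's inequality gives $\Gamma(H)\le2\|H\|_{\infty\to1}$.

**Splitting the spectrum.** Let $\Psi=\mathbb E\sum_a\psi_{1a}\otimes\psi_{1a}$. Then $\operatorname{tr}\Psi^2=\mathbb E\|h_{12}\|_F^2\le\sigma^2$. Let $\Pi$ project onto the eigenspaces of $\Psi$ with eigenvalue above $\sigma/\sqrt m$, and put $\Psi''=(I-\Pi)\Psi$. Then
$$\operatorname{tr}(\Pi\Psi)\le\sigma\sqrt m,\qquad \|\Psi''\|\le\sigma/\sqrt m,\qquad \operatorname{tr}\big((\Psi'')^2\big)\le\sigma^2 .$$
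Write $H=H'+H''$, where $H'$ is built from the vectors $\Pi\psi_{ia}$ and $H''$ from $\xi_{ia}=(I-\Pi)\psi_{ia}$.

**Large eigenvalues.** Restoring the diagonal blocks $h'_{ii}$ turns $H'$ into a Gram matrix, and $h'_{ii}\preceq(\operatorname{tr}h'_{ii})I_D$. Hence
$$\mathbb E\Gamma(H')\le Dm\operatorname{tr}(\Pi\Psi)\le Dm^{3/2}\sigma.$$

**Small eigenvalues.** Set $|v|_*=\langle v,\Psi''v\rangle^{1/2}$, so that $\sum_a\mathbb E|\langle\xi_{1a},v\rangle|\le\sqrt D\,|v|_*$. Fix a bounded set $V$ and an index set $P\subseteq[m]$. Center the summands, then apply symmetrization and the contraction principle [15] for each $a$. With independent signs $\epsilon_i$, this gives
$$\mathbb E\sup_{v\in V}\sum_{i\in P,\,a}|\langle\xi_{ia},v\rangle|\le m\sqrt D\sup_{v\in V}|v|_*+2\sum_a\mathbb E\sup_{v\in V}\Big\langle\sum_{i\in P}\epsilon_i\xi_{ia},v\Big\rangle. \tag{A1}$$

Let $Z=\{\sum_{j\notin P,\,b}x_{jb}\xi_{jb}:|x_{jb}|\le1\}$. First apply (A1) to the index set $P^c$, taking $V$ to be the image of the unit ball under $(\Psi'')^{1/2}$. The left side equals $\mathbb E\sup_{v\in Z}|v|_*$, so
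$$\mathbb E\sup_{v\in Z}|v|_*\le m\sqrt D\,\|\Psi''\|+2\sqrt{Dm\operatorname{tr}\big((\Psi'')^2\big)}\le3\sqrt{Dm}\,\sigma .$$
Next apply (A1) to $P$ with $V=Z$, conditionally on the tuples indexed by $P^c$:
$$\mathbb E\|H''_{P\times P^c}\|_{\infty\to1}\le3Dm^{3/2}\sigma+2\sum_{j\notin P}\sum_{a,b}\mathbb E\Big|\sum_{i\in P}\epsilon_i\langle\xi_{ia},\xi_{jb}\rangle\Big|\le5Dm^{3/2}\sigma .$$
The last step uses Cauchy–Schwarz and $\sum_{a,b}\mathbb E\langle\xi_{1a},\xi_{2b}\rangle^2\le\sigma^2$.

The matrix $H''$ is four times the average, over all $P$, of the matrices $H''_{P\times P^c}$ padded with zeros. Thus $\mathbb E\Gamma(H'')\le40Dm^{3/2}\sigma$, and $\mathbb E\Gamma(H)\le41Dm^{3/2}\sigma$.

**Concentration.** Setting block row and column $i$ to zero changes $\Gamma$ by at most $2D\sum_{j\ne i}\|h_{ij}\|_F$. The Efron–Stein inequality therefore gives
$$\operatorname{Var}\Gamma(H)\le4D^2m\,(m\sigma^2+m^2\sigma_1^2).$$
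Chebyshev's inequality, with deviation $Dm^{3/2}\sigma$, completes the proof. ∎

## B. Proof of Theorem 4

### B.1 Geometry of tubes

For an outlier $i$, let $\mathcal T_i=\{q\in S^3:r_i(q)\le\beta/2\}$. Under the uniform probability measure on $S^3$, this tube has volume $\mu=\beta^2/16$. Define
$$L_\emptyset(F)=\int_{S^3}F,\qquad L_i(F)=\int_{\mathcal T_i}F,\qquad L_{ij}(F)=\int_{\mathcal T_i\cap\mathcal T_j}F,\qquad g_{ij}=\frac{L_{ij}(1)}{\mu}.$$

**Lemma A1 (Domination).** *Let $\Lambda=(4K+1)^4$ and $F\in\mathcal F_K$. If $F\ge0$ on $\mathcal T_i$, then $L_{ij}(F)\le\Lambda g_{ij}L_i(F)$. If $F\ge0$ on $S^3$, then $L_i(F)\le\Lambda\mu L_\emptyset(F)$.*

*Proof.* It suffices to show that $\sup|F|\le\Lambda\operatorname{avg}|F|$, both on $\mathcal T_i$ and on $S^3$.

After an orthogonal change of coordinates, $q=(z_1,z_2)\in\mathbb C^2$ and $r_i(q)=2|z_2|$. Write $q=(\sqrt{1-x}\,e^{\mathrm i\alpha},\sqrt x\,e^{\mathrm i\alpha'})$. On either set, the variables $x,\alpha,\alpha'$ are independent and uniform, with $x$ ranging over $[0,\mu]$ or $[0,1]$.

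For fixed $x$, the function $F$ is a trigonometric polynomial of degree at most $2K$ in each angle. Hence $F^2\le(4K+1)^2p(x)$, where $p(x)$ is the average of $F^2$ over the angles.

The function $p$ is a polynomial of degree at most $2K$. Expanding it in Legendre polynomials gives $\sup p^2\le(2K+1)^2\operatorname{avg}p^2$. Since $p\ge0$, this implies $\sup p\le(2K+1)^2\operatorname{avg}p$. Therefore
$$\sup F^2\le\Lambda\operatorname{avg}F^2\le\Lambda\sup|F|\cdot\operatorname{avg}|F|.\qquad∎$$

Let $\vartheta=\angle(a_i,a_j)$ and $\varphi=\angle(b_i,b_j)$. Given measurement $i$, these angles are independent, each with density $\frac12\sin(\cdot)$ on $[0,\pi]$. If some rotation has $r_i,r_j\le\beta$, then $|\vartheta-\varphi|\le\pi\beta$. Moreover,
$$\mathbb P\big(|\vartheta-\varphi|\le\pi\beta\ \big|\ \vartheta\big)\le C\beta(\sin\vartheta+\beta). \tag{A2}$$

**Lemma A2 (Overlaps).** *Each $g_{ij}$ is independent of measurement $i$, and the variables $(g_{ij})_{i<j}$ are pairwise independent. For every $\eta>0$,*
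$$\mathbb Eg_{ij}\le C\beta^2,\qquad \mathbb Eg_{ij}^2\le C\beta^3,\qquad \mathbb E(g_{ij}-\eta)_+\le C\beta^4/\eta^2 .$$

*Proof.* By invariance of Haar measure, $g_{ij}$ is a function of $(\vartheta,\varphi)$. This gives both independence claims.

For a uniform $R$, conditionally on $Ra_i$, the vector $Ra_j$ is uniform on a circle of radius $\sin\vartheta$. A ball of radius $\beta/2$ contains at most a fraction $\min(1,\beta/\sin\vartheta)$ of this circle. Hence
$$g_{ij}\le\frac{2\beta}{\sin\vartheta+\beta}\,\mathbf 1\{|\vartheta-\varphi|\le\pi\beta\}.$$
By (A2), the three expectations are at most
$$C\beta^2,\qquad C\beta^3\,\mathbb E\frac1{\sin\vartheta},\qquad C\beta^2\,\mathbb P(\sin\vartheta\le2\beta/\eta),$$
respectively. To conclude, use $\mathbb E[1/\sin\vartheta]=\pi/2$ and $\mathbb P(\sin\vartheta\le x)\le x^2$. ∎

### B.2 Construction

Let $M_0,M_i,M_{ij}$ be the matrices obtained by applying $L_\emptyset,L_i,L_{ij}$ to $[q][q]^{\mathsf T}$. The matrices $M_0$ and $M_i$ are positive definite.

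Define $\psi_i$ by projecting the $D$ entries of $\mathbf 1_{\mathcal T_i}M_i^{-1/2}[q]$, in $L^2(S^3)$, onto the orthogonal complement of the entries of $[q]$. The resulting vectors have norm at most one, and
$$h_{ij}=G_{ij}-M_i^{1/2}M_0^{-1}M_j^{1/2},\qquad G_{ij}=M_i^{-1/2}M_{ij}M_j^{-1/2}.$$

Lemma A1 gives $M_{ij}\preceq\Lambda g_{ij}M_i$, $M_{ij}\preceq\Lambda g_{ij}M_j$ and $M_i\preceq\Lambda\mu M_0$. In operator norm, therefore,
$$\|G_{ij}\|\le\Lambda g_{ij},\qquad \|M_i^{1/2}M_0^{-1}M_j^{1/2}\|\le\Lambda\mu. \tag{A3}$$
By Lemma A2, we may apply Lemma 3 with $\sigma=C\sqrt D\Lambda\beta^{3/2}$ and $\sigma_1=C\sqrt D\Lambda\beta^2$. Note that $D^{3/2}\Lambda\le CK^9$. With probability at least $1-C\beta$, we obtain numbers $d_i$ whose average is at most $CK^9\sqrt{m\beta^3}$.

Set
$$\eta=(m\beta^4/t)^{1/3},\qquad \Theta=\sqrt{m\beta^3}+t\eta+n\beta^2/m.$$
Then $m\beta^2/\Theta\ge\Phi/3$. Also $\mu\le\eta$, because $t\le m$. Define the *load* of outlier $i$ by
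$$\lambda_i=d_i+\Lambda\sum_{j:\{i,j\}\text{ coupled}}g_{ij}+\Lambda\sum_{j\ne i}(g_{ij}-\eta)_+,$$
where $j$ ranges over the outliers.

Sum each of the two sums over $i$. By Lemma A2, the results have means at most $Cn\beta^2$ and $Cm^2\beta^4/\eta^2=Cmt\eta$. Each has variance at most $Cm^2\beta^3$, so each exceeds its mean by $m\sqrt{m\beta^3}$ with probability at most $C/m$.

Thus, with probability at least $1-C\beta$, the average load is at most $CK^9\Theta$. Let $J$ consist of the outliers whose load is at most twice the average, so that $|J|\ge m/2$. Choose $\rho^{-1}=C'K^9\Theta$, with an absolute constant $C'$ large enough that
$$\rho^{-1}\ge\lambda_i+\Lambda t\eta\qquad(i\in J). \tag{A4}$$

The feasible point is
$$y_\emptyset=L_\emptyset,\qquad y_i=\rho L_i\quad(i\in J),\qquad y_{ij}=\rho^2L_{ij}\quad(i,j\in J\text{ not coupled}),$$
with all other $y_S$ equal to zero.

### B.3 Feasibility and score

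**Moment matrix.** Suppose $S\in\mathcal B$ and $|S|\ge2$. Every superset of $S$ is either a coupled pair or has at least three elements, so block row $S$ vanishes. The rows of singletons outside $J$ vanish too.

In the remaining matrix, take the Schur complement of $M_0$ and conjugate it by $\mathrm{diag}(\rho^{-1}M_i^{-1/2})$. The off-diagonal blocks become
$$h_{ij}-\mathbf 1\{\{i,j\}\text{ coupled}\}\,G_{ij}.$$
By (A3) and (A4), the diagonal blocks satisfy
$$\rho^{-1}I-M_i^{1/2}M_0^{-1}M_i^{1/2}\succeq\Big(d_i+\sum_{j:\{i,j\}\text{ coupled}}\|G_{ij}\|\Big)I.$$
The matrix is therefore a principal submatrix of $H+\mathrm{diag}(d_iI)$ plus a block diagonally dominant matrix. Both are positive semidefinite.

**Local constraints.** Fix $U$ with $|U|\le t$, and let all indices range over $U\cap J$. Define
$$P_{ij}=y_{ij},\qquad P_i=y_i-\sum_{j\ne i}y_{ij},\qquad P_\emptyset=y_\emptyset-\sum_iy_i+\sum_{i<j}y_{ij}.$$
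The functional $P_{ij}$ is integration against a nonnegative measure on $\mathcal T_i\cap\mathcal T_j$.

If $F\ge0$ on $\mathcal T_i$, then Lemma A1 gives
$$P_i(F)\ge\rho L_i(F)\Big(1-\rho\Lambda\sum_{j\ne i}g_{ij}\Big)\ge0,$$
because $\Lambda\sum_{j\ne i}g_{ij}\le\Lambda t\eta+\lambda_i\le\rho^{-1}$. Likewise, if $F\ge0$ on $S^3$, then
$$P_\emptyset(F)\ge(1-\rho\Lambda t\mu)L_\emptyset(F)\ge0.$$

The cone generated by point evaluations on a compact subset of $S^3$ is closed, since $1\in\mathcal F_K$. By separation, $P_i$ and $P_\emptyset$ are represented by nonnegative measures on $\mathcal T_i$ and $S^3$, respectively.

Attach to the measure representing $P_S$ the vector $w=\mathbf 1_S$. This gives a measure on admissible points. Its moments are $\sum_{S'\supseteq S}P_{S'}=y_S$ for $S\subseteq U$, and its total mass is $y_\emptyset(1)=1$. Hence constraint 3 holds.

**Score.** On $\mathcal T_i$ we have $1-r_i^2/\beta^2\ge3/4$. Therefore
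$$\hat s\ge\tfrac34|J|\rho\mu\ge\gamma K^{-9}m\beta^2/\Theta\ge\gamma K^{-9}\Phi/3.\qquad∎$$

## C. Proof of Corollary 5

Let $\omega=\max_R|\{j\in\mathcal O:r_j(R)\le\beta\}|$, so that $s^\star\le k+\omega$.

**Lemma A3 (Consensus among Outliers).** *For every integer $p\ge1$,*
$$\mathbb P(\omega\ge p)\le C\beta^{-3}\binom mp\beta^{2p}.$$
*If $m\le\beta^{-2}$, then with probability at least $1-C\beta$,*
$$\frac\omega2\le\sup_R\sum_{j\in\mathcal O}\frac{\beta^2}{\beta^2+r_j(R)^2}\le C\ell. \tag{A5}$$

*Proof.* Take a $\beta$-net of $SO(3)$ in operator norm, of size at most $C\beta^{-3}$. Moving to the nearest net point changes each residual by at most $\beta$. At a fixed rotation, $\mathbb P(r_j\le2\beta)=\beta^2$. A union bound gives the first claim.

The terms in (A5) lie in $[0,1]$, and they decrease by at most a factor 3 when we move to the net. At a fixed rotation each has mean at most $C\beta^2\ell$. Chernoff's inequality and a union bound give the upper bound in (A5). The lower bound is immediate. ∎

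**Claim 1** follows from Theorem 4 and (A5).

**Claim 2.** By enlarging $C_K$, we may assume that $\beta$ is small in terms of $K$. Here $\Phi=\sqrt{m\beta}$, so $\hat s\ge\gamma_K\sqrt{m\beta}$ for some $\gamma_K>0$. Let $p=\lfloor\gamma_K\sqrt{m\beta}/2\rfloor$. For large $C_K$ we have $p\ge\max(16,k)$, so it suffices to show that $\omega<p$.

By Lemma A3, this fails with probability at most $C\beta^{-3}x^p$, where
$$x=em\beta^2/p\le4e\sqrt{m\beta^3}/\gamma_K.$$
If $m\le\beta^{-2}$, then $x\le\beta^{1/4}$. Otherwise $x\le1/2$ and $p\ge\gamma_K\beta^{-1/2}/4$. In both cases $x^p\le\beta^4$.

**Claim 3.** Apply Lemma A3 with $p=\lceil4/\varepsilon\rceil$. With probability at least $1-C\beta$, it gives $\omega<4/\varepsilon\le k/10$.

The score at $R^\circ$ is at least $k(1-500^{-2})$. An optimal $R$ therefore has $r_i(R)\le\beta$ for at least $7k/8$ inliers. By (3), these inliers satisfy $\sum a_ia_i^{\mathsf T}\succeq(k/8)I_3$. Hence
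$$\frac k8\|R-R^\circ\|_F^2\le k(1.002\beta)^2,$$
which proves the claim. ∎

## D. Proof of Proposition 6

The redundant constraints enter through the following identity.

**Lemma A4 (Pairwise Invariant).** *Suppose $uu'^{\mathsf T}$ is symmetric and $a,b,a',b'\in\mathbb R^3$. Then*
$$\langle bu,b'u'\rangle=(b\cdot b')\langle u,u'\rangle,\qquad \langle ua,u'a'\rangle=(a\cdot a')\langle u,u'\rangle.$$
*Consequently, with $e=bu-ua$ and $e'=b'u'-u'a'$,*
$$(b\cdot b'-a\cdot a')\langle u,u'\rangle=\langle e,b'u'\rangle+\langle ua,e'\rangle. \tag{A6}$$

*Proof.* We have $\langle bu,b'u'\rangle=\langle u,\bar bb'u'\rangle$ and $\bar bb'=b\cdot b'-b\times b'$. Multiplication by a pure quaternion is a skew-symmetric matrix, so it is orthogonal to $uu'^{\mathsf T}$. This proves the first identity, and the second is analogous. Subtracting them gives (A6). ∎

**Normalization.** Optimality of $\hat R$ and (3) give
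$$\frac k4\|\hat R-R^\circ\|_F^2\le\sum_{i\in\mathcal I}|(\hat R-R^\circ)a_i|^2\le4k(\beta/500)^2.$$
Thus every inlier has $r_i(\hat R)\le\beta/100$.

Replace each $b_i$ by $\hat R^{\mathsf T}b_i$, and multiply each factor $u_i$ on the left by the corresponding unit quaternion. This preserves (5), the score and the hypotheses. We may therefore assume $\hat R=I_3$.

For $i\in\mathcal I$, define
$$z_i=b_i-a_i,\qquad v_i=u_0-u_i,\qquad e_i=a_iu_i-u_ia_i,$$
and let $V=\sum_{i\in\mathcal I}(\|v_i\|^2+\|e_i\|^2/\beta^2)$. We have $|z_i|\le\beta/100$. Stationarity of $\hat R$ says that $\Xi=\sum_iz_ia_i^{\mathsf T}$ is symmetric.

The candidate solution has score $s_0=\sum_{i\in\mathcal I}(1-|z_i|^2/\beta^2)$. Let $s$ be the score of an arbitrary feasible point. Since $\|v_i\|^2=1-\|u_i\|^2$,
$$s_0-s\ge(1-10^{-4})V+\frac2{\beta^2}\sum_{i\in\mathcal I}\langle e_i,z_iu_i\rangle+E-2\sum_{j\in\mathcal O}\|u_j\|^2. \tag{A7}$$

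**The noise term.** Let $A=\sum_{i\in\mathcal I}a_ia_i^{\mathsf T}$. For $i,l\in\mathcal I$, set
$$\Omega_{il}=z_i^{\mathsf T}A^{-1}a_l+a_i^{\mathsf T}A^{-1}z_l-a_i^{\mathsf T}A^{-1}\Xi A^{-1}a_l.$$
Then $\Omega$ is symmetric, $\sum_l\Omega_{il}a_l=z_i$, and $|\Omega_{il}|\le0.24\beta/k$.

By (5),
$$\langle e_i,a_lu_i\rangle=\langle e_i,a_lu_0\rangle=\langle e_i,a_lv_l\rangle+\langle e_i,a_lu_l\rangle.$$
Applying (A6) to the pairs $(a_i,a_i)$ and $(a_l,a_l)$ gives
$$\langle e_i,a_lu_l\rangle+\langle e_l,a_iu_i\rangle=\langle e_i,e_l\rangle.$$
Using the symmetry of $\Omega$ and then Cauchy–Schwarz, we obtain
$$\Big|\sum_i\langle e_i,z_iu_i\rangle\Big|=\Big|\sum_{i,l}\Omega_{il}\Big(\langle e_i,a_lv_l\rangle+\tfrac12\langle e_i,e_l\rangle\Big)\Big|\le0.24\beta^2V. \tag{A8}$$

**The outlier term.** For $j\in\mathcal O$ and $i\in\mathcal I$, let
$$r_j=|b_j-a_j|,\qquad \delta_{ji}=(b_j-a_j)\cdot a_i,\qquad Z_j=\sum_i\delta_{ji}^2\ge kr_j^2/4.$$
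Write $\|u_j\|^2=\langle u_j,u_0\rangle=\sum_i(\delta_{ji}^2/Z_j)\langle u_j,v_i+u_i\rangle$. Apply (A6) to the pairs $(a_j,b_j)$ and $(a_i,a_i)$, and then use (5). This gives
$$\|u_j\|^2=\sum_i\frac{\delta_{ji}^2}{Z_j}\langle u_j,v_i\rangle+\sum_i\frac{\delta_{ji}}{Z_j}\Big(\langle e_j,a_iu_j\rangle-\langle e_j,a_iv_i\rangle+\langle u_ja_j,e_i\rangle\Big).$$

We have $\delta_{ji}^2/Z_j\le4/k$. By hypothesis 2, the first sums therefore total at most
$$\frac4k\sqrt{\kappa E}\sum_i\|v_i\|\le4\sqrt{\kappa EV/k}$$
over all $j$.

We also have $|\delta_{ji}|/Z_j\le4/(kr_j)$, so the second sum is at most $(4\beta/r_j)\big(E_j/2+\sqrt{E_jV/k}\big)$. By hypothesis 1, these terms total at most $E/8+4\sqrt{\kappa EV/k}$.

Since $k\ge1024\kappa$, we conclude that
$$\sum_{j\in\mathcal O}\|u_j\|^2\le\frac E8+\frac{\sqrt{EV}}4\le\frac E4+\frac V8. \tag{A9}$$

**Conclusion.** Inequalities (A7)–(A9) give $s_0-s\ge V/4+E/2$. Hence $\hat s=s_0=s^\star$.

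At an optimum $V=E=0$. Then $u_j=0$ for every outlier, while $u_i=u_0$ and $a_iu_0=u_0a_i$ for every inlier. The inlier vectors $a_i$ span $\mathbb R^3$, so the columns of $u_0$ are real quaternions. This is the claimed rank-one solution. ∎

## E. Proof of Theorem 7

The rotation $\hat R$ is independent of the outliers. For each outlier,
$$\mathbb P\big(r_j(\hat R)<16\beta\big)=64\beta^2,\qquad \mathbb E\Big[\frac{\beta^2}{r_j(\hat R)^2}\,\mathbf 1\{r_j(\hat R)\ge16\beta\}\Big]\le\beta^2\ell.$$
By a union bound and Markov's inequality, hypothesis 1 of Proposition 6 holds for all $\kappa\ge\ell$ with probability at least $1-65m\beta^2$.

It remains to verify hypothesis 2. In each case the failure probability will be $O(\beta)$, and $\beta\le m\beta^2$.

### E.1 Two kernel estimates

For $z=(a,b)$ and $z'=(a',b')$ in $S^2\times S^2$, let $\Delta(z,z')=b\cdot b'-a\cdot a'$. Integral operators are taken with respect to the uniform probability measure.

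**Lemma A5 (Oscillatory Kernels).** *Let $f$ have bounded support in $[L,\infty)$, where $L>0$, and suppose $|f|\le1$. Then the kernels $\int f(\lambda)\cos(\lambda\Delta)\,d\lambda$ and $\int f(\lambda)\sin(\lambda\Delta)\,d\lambda$ have operator norm at most $C/L$.*

*Proof.* By the Funk–Hecke formula, the kernel $e^{\mathrm i\lambda a\cdot a'}$ acts on spherical harmonics of degree $p$ as a scalar $c_p(\lambda)$. The two kernels are therefore diagonal in products of harmonics. Their eigenvalues have modulus at most $\int_L^\infty|c_p||c_{p'}|\,d\lambda$. By Cauchy–Schwarz, it suffices to show $\int_L^\infty|c_p|^2\,d\lambda\le C/L$.

This is the classical trace estimate for the sphere, and we include a proof. Let $Y$ be a normalized real harmonic of degree $p$. Integrate $|\mathbb E_aY(a)e^{\mathrm ia\cdot x}|^2e^{-|x|^2/2L^2}$ over $x\in\mathbb R^3$ to obtain
$$4\pi\int_0^\infty\lambda^2|c_p|^2e^{-\lambda^2/2L^2}d\lambda=(2\pi)^{3/2}L^3\,\mathbb E\big[Y(a)Y(a')e^{-L^2(1-a\cdot a')}\big]\le CL.$$
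The inequality is Schur's test, since $\mathbb E_{a'}e^{-L^2(1-a\cdot a')}\le1/(2L^2)$. It follows that $\int_L^{2L}|c_p|^2\,d\lambda\le C/L$. Summing over dyadic intervals finishes the proof. ∎

**Lemma A6 (Sampled Kernels).** *Let $h$ be a symmetric kernel with $|h|\le2$, operator norm at most $C\beta^{3/2}$, and $\mathbb E_{z'}h(z,z')^2\le C\beta$ for every $z$. Let $z_1,\dots,z_m$ be independent and uniform, with $m\le\beta^{-2}$. With probability $1-O(\beta)$, the matrix $(h(z_i,z_j))$ has operator norm $O(\sqrt{m\beta\ell}+\ell)$.*

*Proof.* We follow the approach of [13, 14] and use two published inequalities.

The first is decoupling [16]. For Banach-valued functions $f_{ij}$ and an independent copy $(z'_j)$ of $(z_j)$,
$$\mathbb P\Big(\Big\|\sum_{i\ne j}f_{ij}(z_i,z_j)\Big\|\ge x\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}f_{ij}(z_i,z'_j)\Big\|\ge x\Big).$$
Diagonal entries contribute at most 2 to the norm, so it suffices to bound the matrix $(h(z_i,z'_j))$.

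The second is [17, Lemma 1]. For i.i.d. vectors with $\|Y_i\|\le M$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$,
$$\mathbb P\Big(\Big\|\frac1m\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge x\Big)\le(2m)^2\exp\Big(-\frac{mx^2}{16M^2+8M^2x}\Big).$$
The bound does not depend on the dimension, so it extends to separable Hilbert spaces. After rescaling, it shows that if $\|Y_i\|^2\le L$, then with probability at least $1-\beta$,
$$\Big\|\sum_iY_i\otimes Y_i\Big\|\le C\big(m\|\mathbb E\,Y_1\otimes Y_1\|+L\ell\big). \tag{A10}$$

Apply (A10) to the functions $h(\cdot,z'_j)\in L^2$. Their Gram matrix has norm at most $C(m\beta^3+\beta\ell)\le C\beta\ell$. Given $(z'_j)$, this Gram matrix is the second-moment matrix of the i.i.d. rows $(h(z_i,z'_j))_j$.

By Chernoff's inequality, with probability at least $1-\beta$, every row has squared norm at most $L=C(m\beta+\ell)$. Apply (A10) conditionally on $(z'_j)$, replacing any longer row by zero. The squared norm of the matrix is then at most $C(m\beta\ell+\ell^2)$. ∎

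### E.2 Case 1: QUASAR

Let $\kappa_0\le m$ be the least constant such that $\|\sum_ju_j\|^2\le\kappa_0E$ for *all* families $(u_j)_{j\in\mathcal O}$ whose products $u_iu_j^{\mathsf T}$ are symmetric.

This class of families is closed under scaling individual factors. Hence $\|\sum_jx_ju_j\|^2\le\kappa_0\sum_jx_j^2E_j$, and hypothesis 2 holds with $\kappa_0$. By Lemma A4, we also have
$$\Big\|\sum_jx_jb_ju_j\Big\|^2=\sum_{\alpha=1}^3\Big\|\sum_jx_jb_{j\alpha}u_j\Big\|^2\le\kappa_0\sum_jx_j^2E_j, \tag{A11}$$
and the same bound holds for $\sum_jx_ju_ja_j$.

**Decomposition.** Define
$$\chi(x)=\beta\int_{1/\beta}^{2/\beta}\cos(\lambda x)\,d\lambda,\qquad F(x)=\int_0^{2/\beta}\min(1,2-\beta\lambda)\sin(\lambda x)\,d\lambda.$$
Integration by parts gives $\chi(x)+xF(x)=1$. Write $\Delta_{ij}=b_i\cdot b_j-a_i\cdot a_j$. Then (A6) yields
$$\Big\|\sum_ju_j\Big\|^2=\sum_{i,j}\chi(\Delta_{ij})\langle u_i,u_j\rangle+\sum_{i,j}F(\Delta_{ij})\big(\langle e_i,b_ju_j\rangle+\langle u_ia_i,e_j\rangle\big). \tag{A12}$$
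Split the integral defining $F$ at $\lambda=\beta^{-1/2}$, so that $F=F_{\rm lo}+F_{\rm hi}$.

Given $z$, the variable $\Delta(z,z')$ has density at most $1/2$. Plancherel's identity therefore gives
$$\mathbb E_{z'}\chi(\Delta)^2\le C\beta,\qquad \mathbb E_{z'}(\beta F_{\rm hi}(\Delta))^2\le C\beta,\qquad \mathbb E_{z'}F_{\rm lo}(\Delta)^2\le C\beta^{-1/2}.$$
Moreover, $|\chi|\le1$, $|\beta F_{\rm hi}|\le2$ and $F_{\rm lo}^2\le1/\beta$.

**High frequencies.** By Lemma A5, the kernels $\chi(\Delta)$ and $\beta F_{\rm hi}(\Delta)$ have operator norms at most $C\beta^2$ and $C\beta^{3/2}$. Lemma A6 applies to both. Their total contribution to (A12) is at most $C(\sqrt{m\beta\ell}+\ell)E$.

**Low frequencies.** Let $W=\max_j\sum_iF_{\rm lo}(\Delta_{ij})^2$. By Chernoff's inequality and a union bound, with probability at least $1-\beta$,
$$\beta^2W\le C(m\beta^{3/2}+\beta\ell)\le C\sqrt{m\beta}.$$
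Cauchy–Schwarz and (A11) give
$$\sum_i\Big\langle e_i,\sum_jF_{\rm lo}(\Delta_{ij})b_ju_j\Big\rangle\le\beta\sqrt E\,\sqrt{\kappa_0WE}.$$
The other low-frequency term in (A12) obeys the same bound.

**Conclusion.** These estimates hold simultaneously for all families in the definition of $\kappa_0$. Therefore
$$\kappa_0\le C(\sqrt{m\beta\ell}+\ell)+2\sqrt{\kappa_0\,\beta^2W},$$
which implies $\kappa_0\le C(\sqrt{m\beta\ell}+\ell)$.

### E.3 Case 2: local constraints

Replacing $t$ by $\min(t,\lfloor m\beta\rfloor)$, we may assume $t\le m\beta$. If $t<\ell$, the claim follows from case 1, because $\sqrt{m\beta/\ell}\le1+(m\beta/t)^{2/3}$. So assume $\ell\le t\le m\beta$.

Put $\delta=(t/(m\beta))^{1/3}\in[\beta,1]$. Partition $S^2$ into at most $C\delta^{-2}$ cells of angular diameter at most $\delta$, and assign outlier $j$ to the cell containing $a_j$. Call two outliers *neighbors* if they lie in the same cell and some rotation gives both a residual at most $\beta$.

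By (A2), given measurement $i$, each other outlier is a neighbor of $i$ independently, with probability at most $C\delta^3\beta=Ct/m$. Since $t\ge\ell$, with probability at least $1-\beta$ every outlier has at most $Ct$ neighbors.

The local constraints give $\langle u_i,u_j\rangle=y_{ij}(1)\ge0$, with equality for distinct non-neighbors in the same cell. For any set $U$ of at most $t-1$ other outliers, they also give
$$\sum_{j\in U}y_{ij}(1)\le\omega\,y_i(1).$$
The neighbors of $i$ split into $O(1)$ such sets. By (A5), the sum of $\langle u_i,u_j\rangle$ over all $j$ in the cell of $i$ is therefore at most $C\ell\|u_i\|^2$.

Cauchy–Schwarz over the cells now gives, for $|x_j|\le1$,
$$\Big\|\sum_jx_ju_j\Big\|^2\le C\delta^{-2}\sum_{\text{cells}}\ \sum_{i,j\in\text{cell}}\langle u_i,u_j\rangle\le C\ell\,(m\beta/t)^{2/3}E.$$

### E.4 Case 3: larger bases

Partition $[N]$ into $p=\lceil N^2/(2n)\rceil$ groups, each of size at most $\lceil N/p\rceil$. Let $\mathcal B$ consist of all subsets of the groups. This basis couples at most $N^2/(2p)\le n$ pairs. Since $N\le2m$, we have $p\le1+2m^2/n$.

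For a group $U$, the indicator of each assignment $w\in\{0,1\}^U$ lies in the span of the basis monomials. The moment constraint therefore assigns a positive semidefinite $4\times4$ matrix to each assignment. Each such matrix is a nonnegative combination of matrices $qq^{\mathsf T}$ with $q\in S^3$. Hence $(y_S)_{S\subseteq U}$ comes from a probability distribution on $S^3\times\{0,1\}^U$.

Pointwise, Cauchy–Schwarz and (A5) give, for $|x_j|\le1$,
$$\Big(\sum_{j\in U\cap\mathcal O}x_jw_j\Big)^2\le C\ell\sum_{j\in U\cap\mathcal O}w_j\Big(1+\frac{r_j(q)^2}{\beta^2}\Big).$$
Take expectations, and apply Cauchy–Schwarz over the groups. This gives
$$\Big\|\sum_{j\in\mathcal O}x_ju_j\Big\|^2\le Cp\ell E\le C\ell\,(1+m^2/n)E.$$

In all three cases, Proposition 6 completes the proof. ∎
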